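# Exact Sums of Squares by Shifted ADAL Runs: Logarithmic Iteration Bounds at a Unique Nondegenerate Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction augmented Lagrangian (ADAL) method can stop at an exact sum of squares (SOS) representation, but it slows down as the minimum $\delta$ of the polynomial tends to zero. Komeiji, Kim and Yamashita proposed warm starts obtained by adding constants to the polynomial. We show that, in the worst case over starting points, it is better to subtract a constant and average the iterates of the resulting infeasible problem. Consider a univariate trigonometric polynomial of degree $N$ whose minimum is attained at one point, with order $2m$. Subtraction gives an exact SOS representation in $O(\log(1/\delta))$ iterations if $m=1$, with an explicit factor polynomial in $N$ and a condition number. It takes $O(\delta^{-1+1/m})$ iterations if $m\ge2$. For $m<N$, every scheme that only adds constants needs $\Omega(\delta^{-1+1/(2m)})$ iterations from a worst-case start. The logarithmic bound extends to semidefinite programs with fixed trace whose optimal least eigenvalue is simple. Under a rank-one strict complementarity condition on a limiting run, we also find the asymptotic length of a single run and show that its output maximizes the least eigenvalue up to an error $e^{-c/\delta}$.

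**Key words.** Sums of squares, Trigonometric polynomials, Semidefinite programs, Alternating direction augmented Lagrangian methods, Warm starts, Error bounds.

**AMS Classification.** 90C22, 90C25, 65K05.

## 1 Introduction

We consider the computation of a positive semidefinite Gram matrix of a positive polynomial $p$ by the ADAL method [14]. Komeiji, Kim and Yamashita [9] proved that the method finds an exact solution in two iterations whenever the projection of the starting matrix onto the linear constraints is positive semidefinite. For a univariate trigonometric polynomial, this holds after a large enough constant is added. They also showed that the size of the strictly feasible region is $\delta=\min p$, and their experiments show a steep rise in the iteration count as $\delta\to0$. Their paper ends with a proposal: solve the problem for $p+\gamma$ with decreasing constants $\gamma$, starting each run from the last solution. Whether this removes the slowdown was left open.

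Finite convergence of the equivalent Douglas–Rachford iteration is known for an affine space and a polyhedron under Slater's condition [4]. For semidefinite programs (SDPs), local linear convergence is known under strict complementarity [6, 8]. When applied to the maximization of the least eigenvalue, these results give a logarithmic dependence on $\delta$ once the iterates are close to a suitable solution. Linear rates are also known for other first-order methods, such as spectral bundle methods [5] and a log-determinant primal-dual method [7]. Strict complementarity fails at a minimum of order four or more.

Our purpose is to determine what the ADAL iteration can achieve when only the constant term and the starting matrix change between runs. Suppose that $f=p-\delta$ is fixed and has a single zero, of order $2m<2N$. We prove the following iteration bounds as $\delta\to0$.

| Scheme | $m=1$ | $m\ge2$ |
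|---|---|---|
| One run on $p$, from a fixed start that is not exceptional (Proposition 4.1) | $\Omega(\delta^{-1})$ | $\Omega(\delta^{-1})$ |
| Any added constants, worst-case start (Theorem 5.6) | $\Omega(\delta^{-1/2})$ | $\Omega(\delta^{-1+1/(2m)})$ |
| Subtracted constants with averaging, bounded start (Corollary 5.2, Theorem 5.5) | $O(\log(1/\delta))$ | $O(\delta^{-1+1/m})$ |

The logarithmic bound is global and explicit, and it assumes nothing about the limit of the iterates. For the random polynomials tested in [9], it is polynomial in $N$ and $\log(1/\delta)$ with any fixed probability below one.

Added constants can nevertheless work very well from good starting points. Suppose that the run on $f$ converges to a strictly complementary pair whose dual matrix has rank one. Then the run on $f+\gamma$ stops after $\sigma/\gamma+O(\log(1/\gamma))$ iterations, where $\sigma$ is the trace of that dual matrix. Although the problem has no objective, the output has the largest possible least eigenvalue up to $e^{-c/\gamma}$ (Theorem 4.2). Two runs of the kind proposed in [9] then take $O(\log(1/\delta))$ iterations.

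We use several known ideas. The drift of the iterates on infeasible problems is described in [1, 3], and rates for its estimation are given in [11]. Restarting under a growth condition is standard; see [12]. Hölder error bounds for general SDPs are due to Sturm [13].

Section 2 fixes the notation. Sections 3 and 4 treat subtracted and added constants for SDPs. Section 5 deals with trigonometric polynomials, and Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 Semidefinite feasibility problems and their shifts

Let $n\ge2$. The space $\mathbb S^n$ of symmetric matrices has the inner product $X\bullet Y=\operatorname{tr}XY$ and the Frobenius norm $\|\cdot\|$. We write $Z=Z_+-Z_-$ with $Z_\pm\succeq O$ and $Z_+Z_-=O$. For a surjective linear map $\mathcal A$, consider the problem

$$\text{find } X\succeq O \text{ such that } \mathcal A(X)=b. \tag{1}$$

Let $\mathcal V=\ker\mathcal A$, and let $P$ and $Q$ be the orthogonal projections onto $\mathcal V$ and $\mathcal V^\perp$. The following is assumed throughout.

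**Assumption 2.1.** Problem (1) is strictly feasible and $I\in\mathcal V^\perp$.

The constraints then fix the trace, so $\delta=\max\{\lambda_{\min}(X):\mathcal A(X)=b\}>0$ is attained. The problem at *level* $\gamma\in\mathbb R$ has the affine constraint set

$$L_\gamma=\{X:\mathcal A(X)=b+(\gamma-\delta)\mathcal A(I)\}.$$

The maximum of $\lambda_{\min}$ on $L_\gamma$ is $\gamma$. Thus (1) has level $\delta$, and negative levels are infeasible. The projection $\Pi_\gamma$ onto $L_\gamma$ satisfies $\Pi_\gamma X=\Pi_0X+\gamma I$. Define

$$\mathcal G=L_0\cap\mathbb S^n_+,\qquad e(X)=-\lambda_{\min}(\Pi_0X)\ge0,$$

and let $\Lambda$ be the common trace of the matrices in $L_0$. In asymptotic statements $L_0$ is fixed, and the positive constants $c,C$ may depend on it.

### 2.2 The ADAL method

We omit the auxiliary scalar block of [9], which evolves independently, and divide the dual slack matrix by the penalty parameter. A *run at level $\gamma$ from $X_0$* starts with $S_0=O$ and computes

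$$Z_{k+1}=\Pi_\gamma X_k-QS_k,\qquad X_{k+1}=(Z_{k+1})_+,\qquad S_{k+1}=(Z_{k+1})_-. \tag{2}$$

This is the iteration (3)–(6) of [9], with $Z_k=-W_k/\mu$. It depends on $X_0$ only through $PX_0$. We call $X_0$ *admissible* if $\|PX_0\|\le2\Lambda$. All multiples of $I$ are admissible.

For $k\ge1$ we have $Z_{k+1}=T_\gamma Z_k$, where $T_\gamma Z=\Pi_\gamma Z_+-QZ_-$. Expanding the squares gives

$$\begin{aligned}\|Z-W\|^2-\|T_\gamma Z-T_\gamma W\|^2={}&\|Q(Z_+-W_+)\|^2+\|P(Z_--W_-)\|^2\\&+2Z_+\bullet W_-+2W_+\bullet Z_-.\end{aligned} \tag{3}$$

Hence $T_\gamma$ is firmly nonexpansive, and for $\gamma\ge0$ the run converges to a fixed point [2]. The fixed points are the matrices $Z$ with $Z_+\in L_\gamma$ and $Z_-\in\mathcal V^\perp$. For $\gamma>0$, strict feasibility forces $Z_-=O$. We say that the run *terminates* when $Z_k\in L_\gamma\cap\mathbb S^n_+$.

The two-iteration condition of [9, Corollary 3.2] is $\Pi_\delta X\succeq O$, that is,

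$$e(X)\le\delta. \tag{4}$$

It can be tested without knowing $\delta$. Our task is to find a matrix satisfying (4), since $\Pi_\delta X$ is then an exact solution of (1).

### 2.3 Trigonometric polynomials

Let $\mathcal U_d$ be the space of real forms of degree $d$ in $\cos(t/2)$ and $\sin(t/2)$. The trigonometric polynomials of degree at most $N$ form $\mathcal U_{2N}$. By the Fejér–Riesz theorem, a nonnegative element of $\mathcal U_{2d}$ is a sum of squares of elements of $\mathcal U_d$.

Let $n=N+1$, and let $v(t)$ be the Dirichlet kernel basis of $\mathcal U_N$ used in [9, 10]. It satisfies

$$v(t)^Tv(t')=K(t-t'),\qquad K(t)=\frac1n\sum_{j=0}^Ne^{i(j-N/2)t}.$$

We identify $q\in\mathbb R^n$ with the function $q^Tv(t)$ and write $p_X(t)=v(t)^TXv(t)$. The SOS problem for $p$ is (1) with the constraint $p_X=p$.

The space $\mathcal V^\perp$ is spanned by the matrices $v(t)v(t)^T$, whose mean is $I/n$. Therefore Assumption 2.1 holds for positive $p$, and $\operatorname{tr}X=n\cdot\operatorname{mean}(p_X)$. In particular, a nonnegative polynomial of size $O(\varepsilon)$ has a positive semidefinite Gram matrix of norm $O(\varepsilon)$.

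Since $p_I=1$, we have $\delta=\min p$. Level $\gamma$ corresponds to $f+\gamma$, where $f=p-\delta$. Finally, the inequality $1-\cos kt\le k^2(1-\cos t)$ gives

$$1-K(t)^2=\frac1{n^2}\sum_{j,l}\bigl(1-\cos(j-l)t\bigr)\le\frac{n^2}{6}(1-\cos t). \tag{5}$$

## 3 Fast convergence by subtracting a constant

An *averaged run of length $\ell$* performs $2\ell-1$ iterations of (2) and returns

$$\bar X=\frac1\ell\sum_{k=\ell}^{2\ell-1}X_k\succeq O.$$

### 3.1 One run on an infeasible problem

Fix $\gamma>0$ and write $\Pi=\Pi_{-\gamma}$. Since the trace is fixed, $\|Y_-\|$ attains its minimum over $Y\in L_{-\gamma}$. Let $D=Y_-$ at a minimizer. The gradient of $\frac12\|Y_-\|^2$ is $-Y_-$, so

$$D\in\mathcal V^\perp,\qquad D\succeq O,\qquad Y\bullet D=-\|D\|^2\quad(Y\in L_{-\gamma}).$$

Also $\|D\|\ge\gamma$, because $\lambda_{\min}\le-\gamma$ on $L_{-\gamma}$. For $X\succeq O$ define

$$\varphi(X)=\|X-\Pi X\|^2-\|D\|^2=\|X-\Pi X-D\|^2+2X\bullet D. \tag{6}$$

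Both terms on the right are nonnegative. From $\Pi_0X=X-(X-\Pi X)+\gamma I$ we obtain

$$e(X)\le\|X-\Pi X\|-\gamma\le(\|D\|-\gamma)+\frac{\varphi(X)}{2\gamma}. \tag{7}$$

The first term is the bias caused by the shift. The next proposition controls the second.

**Proposition 3.1.** *Let $\bar X$ be the output of an averaged run of length $\ell$ at level $-\gamma$ from $X_0$. For every $X^\circ\succeq O$,*

$$\varphi(\bar X)\le5\left(\frac{\|P(X_0-X^\circ)\|}{\ell}+4\sqrt{\varphi(X^\circ)}\right)^2.$$

*Proof.* Put $R=\|P(X_0-X^\circ)\|$, $a=\sqrt{\varphi(X^\circ)}$ and $F_k=Z_k-\Pi X^\circ+(k-1)D$. Then $\|F_1\|=R$, and for $k\ge1$,

$$F_{k+1}=P(X_k-X^\circ)-Q(S_k-kD),$$

$$F_k-(X^\circ-\Pi X^\circ-D)=(X_k-X^\circ)-(S_k-kD).$$

By (6), $\|X^\circ-\Pi X^\circ-D\|\le a$ and $2X^\circ\bullet D\le a^2$. We square the second identity and use $X_k\bullet S_k=0$ and $X^\circ\bullet S_k\ge0$. This gives

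$$\|F_{k+1}\|^2+2k\,X_k\bullet D\le(\|F_k\|+a)^2+ka^2.$$

Let $\rho_k=R+2(k-1)a$. Since $(k+1)a^2\le2a\rho_k+4a^2$, induction yields

$$\|F_k\|^2+\sum_{j=1}^{k-1}2j\,X_j\bullet D\le\rho_k^2.$$

With $\rho=R+4\ell a$, it follows that $2\bar X\bullet D\le\rho^2/\ell^2$.

By (2), $X_k-\Pi X_k-D=Q(F_k-F_{k+1})$. Summing over $\ell\le k<2\ell$ gives $\|\bar X-\Pi\bar X-D\|\le2\rho/\ell$. Now apply (6). □

### 3.2 Repeated runs

**Definition 3.2.** The problem has *gap* $\beta>0$ if there are $X^*\in\mathcal G$ and a unit vector $v$ such that

$$X^*v=0,\qquad X^*\succeq\beta(I-E),\qquad\text{where } E=vv^T.$$

In this case, let $h\ge1$ be such that every $g\in\{Uv:U\in\mathcal V\}$ equals $Uv$ for some $U\in\mathcal V$ with $\|U\|\le h\|g\|$.

The function $\lambda_{\min}$ is differentiable at $X^*$, which maximizes it on $L_0$. Hence $E\in\mathcal V^\perp$, and $v^TYv=0$ on $L_0$. Note also that $\Lambda\ge(n-1)\beta$.

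For $0<\gamma\le\beta$, the matrix $X^*-\gamma I\in L_{-\gamma}$ has negative part $\gamma E$. Its norm is the least possible, so $D=\gamma E$. *The bias in (7) therefore vanishes, even when $\gamma$ is much larger than $\delta$.* With $L'=L_{-\gamma}+\gamma E$, we have

$$\varphi(X)=\operatorname{dist}(X,L')^2+2\gamma\,v^TXv,\qquad e(X)\le\frac{\varphi(X)}{2\gamma}. \tag{8}$$

The zero set of $\varphi$ is $\mathcal G'=L'\cap\mathbb S^n_+$. It contains $X'=X^*-\gamma(I-E)$, and its members have trace at most $\Lambda$.

**Lemma 3.3.** *Suppose that the problem has gap $\beta$ and that $0<\gamma\le\beta/2$. For every $X\succeq O$,*

$$\operatorname{dist}(X,\mathcal G')\le H\sqrt{\varphi(X)},\qquad H=\frac{12\,h\,\Lambda^{3/2}}{\beta\sqrt\gamma}.$$

*Proof.* Write $\varphi=\varphi(X)$. By (8), $\operatorname{tr}X\le\Lambda+\sqrt{n\varphi}$. If $\sqrt{n\varphi}>\Lambda$, the distance is at most $\operatorname{tr}X+\Lambda\le3\sqrt{n\varphi}$. This suffices, since $\Lambda/\gamma\ge n$.

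Otherwise $\operatorname{tr}X\le2\Lambda$. Put $a=\sqrt{\Lambda\varphi/\gamma}\ge\sqrt\varphi$. Then $\|Xv\|^2\le(\operatorname{tr}X)\,v^TXv\le a^2$. The projection $Y$ of $X$ onto $L'$ satisfies $\|Y-X\|\le a$ and $\|Yv\|\le2a$.

Since $Yv=(Y-X')v$ and $Y-X'\in\mathcal V$, there is $U\in\mathcal V$ with $Uv=Yv$ and $\|U\|\le2ha$. Set $Y_1=Y-U$ and $\eta=3ha$. Then

$$Y_1\in L',\qquad Y_1v=0,\qquad\|Y_1-X\|\le\eta,$$

and so $Y_1\succeq-\eta(I-E)$.

Let $\theta=2\eta/\beta$. Because $X'\succeq\frac\beta2(I-E)$, the matrix $Y_2=(Y_1+\theta X')/(1+\theta)$ belongs to $\mathcal G'$. Moreover, $\|Y_1-Y_2\|=\theta\|Y_2-X'\|\le\sqrt2\,\theta\Lambda$. Thus $\|X-Y_2\|\le4\Lambda\eta/\beta=H\sqrt\varphi$. □

**Theorem 3.4.** (Logarithmic iteration bound) *Suppose that the problem has gap $\beta$. Let $0<\gamma\le\beta/2$ and $\ell\ge5H$. Starting from an admissible $X^{(0)}$, let $X^{(j)}$ be the output of an averaged run of length $\ell$ at level $-\gamma$ from $X^{(j-1)}$. Then*

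$$e(X^{(j)})\le5^{-j}\beta\qquad(j\ge1).$$

*For $\delta<\beta$, condition (4) holds after at most $2\ell\lceil\log_5(\beta/\delta)\rceil$ iterations.*

*Proof.* Proposition 3.1 with $X^\circ=X'$ gives $\varphi(X^{(1)})\le45\Lambda^2/\ell^2$. For $j\ge1$, take $X^\circ$ to be the point of $\mathcal G'$ nearest to $X^{(j)}$. Lemma 3.3 gives

$$\varphi(X^{(j+1)})\le\frac{5H^2}{\ell^2}\varphi(X^{(j)})\le\frac15\varphi(X^{(j)}).$$

By (8),

$$e(X^{(j)})\le5^{-j}\frac{9\Lambda^2}{2\gamma H^2}=5^{-j}\frac{\beta^2}{32h^2\Lambda}\le5^{-j}\beta.\qquad\square$$

If $\delta\le\beta/4$, replacing $b$ by $b-\frac\beta2\mathcal A(I)$ gives $\gamma\in[\beta/4,\beta/2]$. The value of $\delta$ is therefore not needed. All runs share one factorization of $\mathcal A\mathcal A^*$.

## 4 Runs on strictly feasible problems

Fix $X_0$. For $\gamma>0$, let $\nu(\gamma)$ be the iteration at which the run at level $\gamma$ from $X_0$ terminates, with $\nu(\gamma)=\infty$ if it does not.

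### 4.1 A lower bound for a single run

**Proposition 4.1.** *Let $v$ be a unit vector with $v^TYv=0$ for all $Y\in L_0$. Then*

$$\nu(\gamma)\ge\frac{v^T(\Pi_\gamma X_0)_-v}{\gamma}.$$

*Hence $\nu(\gamma)=\Omega(1/\gamma)$, except possibly when $(\Pi_0X_0)v=0$.*

*Proof.* Since $vv^T\in\mathcal V^\perp$, for $k\ge1$ we have

$$v^TZ_{k+1}v=\gamma-v^TS_kv\le\gamma+v^TZ_kv. \tag{9}$$

The quantity $v^TZ_kv$ equals $\gamma-v^TS_1v$ at $k=2$ and equals $\gamma$ at termination. This proves the inequality. As $\gamma\to0$, its numerator tends to $\frac12v^T|\Pi_0X_0|v$, which vanishes only if $(\Pi_0X_0)v=0$. □

For a trigonometric polynomial, one may take $v=v(t^*)$ at any minimizer $t^*$.

### 4.2 The length and the output of a single run

**Theorem 4.2.** *Suppose that the run at level $0$ from $X_0$ converges to $(X_\infty,S_\infty)$ with $\operatorname{rank}X_\infty=n-1$ and $\sigma=\operatorname{tr}S_\infty>0$. Then there is $c>0$ such that, for all small $\gamma>0$, the run at level $\gamma$ from $X_0$ terminates at a matrix $X(\gamma)$, and*

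$$\nu(\gamma)=\frac\sigma\gamma+O\Bigl(\log\frac1\gamma\Bigr),\qquad\lambda_{\min}(X(\gamma))\ge\gamma-e^{-c/\gamma}.$$

*The constants may depend on $X_0$.*

*Proof.* Let the unit vector $v$ span $\ker X_\infty$, and put $E=vv^T$. Then $S_\infty=\sigma E$ and $E\in\mathcal V^\perp$. Let $\beta$ be the least positive eigenvalue of $X_\infty$. Put $r=\min(\beta,\sigma)/10$, and let $0\le\gamma\le r$. Define

$$\mathcal V_0=\{U\in\mathcal V:Uv=0\},\qquad\mathcal M_\gamma=\{X+\gamma I-\tau E: X\in X_\infty+\mathcal V_0,\ \tau\in\mathbb R\}.$$

For a point of $\mathcal M_\gamma$ with $X\succeq O$, computing the positive and negative parts gives

$$T_\gamma(X+\gamma I-\tau E)=X+\gamma I-\max(\tau-\gamma,0)E. \tag{10}$$

*Step 1: contraction towards $\mathcal M_\gamma$.* Suppose that

$$\|Z-(X_\infty+\gamma I-\tau_0E)\|\le r\quad\text{for some }\tau_0\in[\sigma/2,\sigma]. \tag{11}$$

Let $W=X+\gamma I-\tau E$ be the projection of $Z$ onto $\mathcal M_\gamma$, and put $d=\|Z-W\|$. Since $E\perp\mathcal V_0$, the numbers $d$, $\|X-X_\infty\|$ and $|\tau-\tau_0|$ are at most $r$. Consequently,

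$$W_+=X+\gamma(I-E),\qquad X\succeq0.9\beta(I-E),\qquad W_-=(\tau-\gamma)E\succeq0.3\sigma E.$$

Thus $Z$ has exactly one negative eigenvalue, and $Z_-=\lambda ww^T$ for a unit vector $w$.

Put $\omega=d^2-\|T_\gamma Z-T_\gamma W\|^2$. Identity (3) gives $\|Q(Z_+-W_+)\|^2\le\omega$, together with

$$\|Z_+v\|^2\le\|Z_+\|\,v^TZ_+v\le C\omega,\qquad\|Z_--\lambda E\|^2=2\lambda\,(I-E)\bullet Z_-\le C\omega.$$

The linear map $U\mapsto(QU,Uv)$ has kernel $\mathcal V_0$. Hence $Z_+-W_+$ is within $C\sqrt\omega$ of $\mathcal V_0$. It follows that $Z$ is within $C\sqrt\omega$ of $W_+-\lambda E+\mathcal V_0\subset\mathcal M_\gamma$, so $d^2\le C\omega$. Since $T_\gamma W\in\mathcal M_\gamma$, there is $\rho\in(0,1)$, independent of $\gamma$, such that

$$\operatorname{dist}(T_\gamma Z,\mathcal M_\gamma)\le\rho\operatorname{dist}(Z,\mathcal M_\gamma).$$

*Step 2: duration of the contraction.* Denote the iterates at level $\gamma$ by $Z_k^\gamma$, and put $Z_\infty=X_\infty-\sigma E$. Since $T_\gamma Z=T_0Z+\gamma I$,

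$$\|Z_k^\gamma-Z_k^0\|\le k\gamma\sqrt n. \tag{12}$$

Choose $k_0\ge1$ with $\|Z_{k_0}^0-Z_\infty\|\le r/2$. For small $\gamma$, the matrix $Z_{k_0}^\gamma$ satisfies (11) with $\tau_0=\sigma$. By (10) and nonexpansiveness, $Z_k^\gamma$ satisfies (11) for $k_0\le k\le k_0+\sigma/(2\gamma)$. In this range,

$$d_k:=\operatorname{dist}(Z_k^\gamma,\mathcal M_\gamma)\le r\rho^{k-k_0}.$$

For $\gamma=0$ this holds for all $k\ge k_0$, and the projection $W$ is a fixed point. All later iterates stay within $d_k$ of $W$. Hence $\|Z_k^0-Z_\infty\|\le2r\rho^{k-k_0}$.

*Step 3: termination.* Let $\gamma>0$, and take $k$ in the above range with $d_k<\gamma$. Let $X+\gamma I-\tau E$ be the projection of $Z_k^\gamma$ onto $\mathcal M_\gamma$. By (10), its orbit reaches $X+\gamma I\succeq\gamma I$ after $\lceil\tau/\gamma\rceil$ steps. The actual iterate is then within $d_k$ of this matrix, so it is positive definite. The next iterate is its projection onto $L_\gamma$, which is positive definite for the same reason. Therefore

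$$\nu(\gamma)\le k+\lceil\tau/\gamma\rceil+1,\qquad\lambda_{\min}(X(\gamma))\ge\gamma-d_k.$$

The choice $k=k_0+\lfloor\sigma/(2\gamma)\rfloor$ proves the eigenvalue bound.

Next take $k=k_0+\lceil C\log(1/\gamma)\rceil$, with $C$ so large that $r\rho^{k-k_0}<\gamma$. By (12), both $\tau$ and $-v^TZ_k^\gamma v$ equal $\sigma+O(\gamma\log(1/\gamma))$. The first estimate gives the upper bound on $\nu(\gamma)$. The second gives the lower bound, by (9). □

**Corollary 4.3.** (Two runs) *Under the hypotheses of Theorem 4.2, let $\delta$ be small and put $\gamma=c/\log(1/\delta)$. A run at level $\gamma$, followed by a run at level $\delta$ from its solution, solves (1) in $O(\log(1/\delta))$ iterations.*

*Proof.* We have $e(X(\gamma))=\gamma-\lambda_{\min}(X(\gamma))\le\delta$, so (4) holds. □

The hypotheses hold whenever $X_0$ is close enough to a matrix $X^*$ as in Definition 3.2 and $(\Pi_0X_0)v\ne0$. Indeed, nonexpansiveness keeps the limit close to $X^*$, and (9) at level $0$ gives $v^TZ_\infty v<0$.

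## 5 Sums of squares of trigonometric polynomials

In this section $p$ is a positive, nonconstant trigonometric polynomial of degree $N$, and $f=p-\delta$.

### 5.1 A unique nondegenerate minimum

Suppose that $f$ has a single zero $t^*$ and that $f''(t^*)>0$. Then there is $\beta>0$ with

$$f(t)\ge\beta\bigl(1-K(t-t^*)^2\bigr)\quad\text{for all }t. \tag{13}$$

Put $v=v(t^*)$. The difference of the two sides has a positive semidefinite Gram matrix, which annihilates $v$. Adding $\beta(I-E)$ to it shows that the problem has gap $\beta$.

**Lemma 5.1.** *For trigonometric polynomials one may take $h=3n$.*

*Proof.* See Appendix A. □

Let $\kappa=\operatorname{mean}(f)/\beta$. This number does not depend on $\delta$. Since $\Lambda=n\kappa\beta$, Theorem 3.4 gives the following result.

**Corollary 5.2.** *Suppose that (13) holds and $\delta\le\beta/4$. From an admissible start, apply successive averaged runs of length $\lceil360\,n^{5/2}\kappa^{3/2}\rceil$ to $p-\beta/2$. An exact SOS representation of $p$ is obtained in*

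$$O\bigl(N^{5/2}\kappa^{3/2}\log(\beta/\delta)\bigr)$$

*iterations, with an absolute implied constant.*

We apply this to the random model of [9, Section 5.2].

**Corollary 5.3.** *Let the nonconstant coefficients of $p$ be independent and uniform in $(-1,1)$, and let $0<\varepsilon<1/2$. Choose the constant term so that $0<\delta\le\varepsilon/n^2$. With probability at least $1-2\varepsilon$, averaged runs on $p-3\varepsilon/n^2$ from $X_0=I$ give an exact SOS representation of $p$ in $O(N^7\varepsilon^{-3/2}\log(1/\delta))$ iterations. The implied constant is absolute, and the run length depends only on $N$ and $\varepsilon$.*

*Proof.* We use the contact argument of the Alexandrov–Bakelman–Pucci method. Fix all coefficients except the pair $a\in\mathbb R^2$ that multiplies $z(t)=(\cos t,\sin t)$. Let $t_a$ be a minimizer of the corresponding polynomial.

Adding two optimality inequalities gives $(a-a')^T(z(t_a)-z(t_{a'}))\le0$. Hence $\Psi(a)=a-\varepsilon z(t_a)$ does not decrease distances, and so it does not decrease outer measure. It maps $(-1+\varepsilon,1-\varepsilon)^2$ into $(-1,1)^2$.

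The polynomial with coefficient pair $\Psi(a)$ exceeds its minimum by at least $\varepsilon(1-\cos(t-t_a))$. By (5), condition (13) thus holds with $\beta=6\varepsilon/n^2$ with probability at least $(1-\varepsilon)^2$. Since $\operatorname{mean}(f)\le2N$, we have $\kappa\le n^3/(3\varepsilon)$. Theorem 3.4 allows us to use this upper bound for $\kappa$ in the run length. □

### 5.2 A sharp error bound

Let $2m$ be the largest order of a zero of $f$. Facial reduction removes one order of vanishing from the squared factors at each step, so the general bound of [13] has exponent $2^{-m}$. The exponent can be raised to $1/(2m)$, as the perturbation of a multiple root suggests.

**Lemma 5.4.** (i) *For every $X\in\mathbb S^n$,*

$$\operatorname{dist}(\Pi_0X,\mathcal G)\le C\bigl(e(X)+e(X)^{1/(2m)}\bigr).$$

(ii) *Suppose that $f$ has a single zero and $m<N$. For every small $\eta>0$, there is $X\in L_\eta\cap\mathbb S^n_+$ with $\operatorname{dist}(\Pi_0X,\mathcal G)\ge c\,\eta^{1/(2m)}$.*

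*Proof.* (i) Let $\eta=e(X)$ and $Y=\Pi_0X+\eta I$. Then $Y\succeq O$ and $p_Y=f+\eta$. The case $\eta=0$ is trivial, and the case $\eta\ge1$ follows from $\operatorname{tr}Y=\Lambda+n\eta$. Otherwise put $\varepsilon=\eta^{1/(2m)}$ and write $Y=\sum_{j=1}^nq_jq_j^T$. The vectors $q_j$ are bounded.

Let $t_i$ be a zero of order $2m_i$, and put $\varepsilon_i=\eta^{1/(2m_i)}\le\varepsilon$. On $|t-t_i|\le\varepsilon_i$ we have $q_j(t)=O(\varepsilon_i^{m_i})$. The Taylor polynomial of $q_j$ of degree $m_i-1$ obeys the same bound, since the remainder does. Rescaling the interval gives

$$q_j^{(l)}(t_i)=O(\varepsilon_i^{m_i-l})=O(\varepsilon)\qquad(0\le l<m_i).$$

Let $w=\prod_i\sin^{m_i}((t-t_i)/2)$ and $M=\sum_im_i$. The common kernel of these derivatives is $\mathcal W=w\,\mathcal U_{N-M}$. Thus $Y$ is within $O(\varepsilon)$ of a positive semidefinite matrix with range in $\mathcal W$.

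Symmetric matrices with range in $\mathcal W$ represent all of $w^2\mathcal U_{2N-2M}$. A correction of this kind and of size $O(\varepsilon)$ therefore moves our matrix into $L_0$. Its least eigenvalue is then at least $-O(\varepsilon)$. Since $f/w^2$ is strictly positive, $\mathcal G$ contains a matrix that is positive definite on $\mathcal W$. A convex combination with weight $O(\varepsilon)$ on that matrix lies in $\mathcal G$.

(ii) Translate the zero to $t=0$, and write $s=\sin(t/2)$ and $u=\cos(t/2)$. Choose $a_0>0$ with $f\ge a_0s^{2m}$, and define $\varepsilon$ by $\eta=a_0\varepsilon^{2m}$. Let $\zeta_1,\dots,\zeta_m$ be the roots of $x^{2m}+1$ in the upper half-plane. Put

$$g(t)=e^{i(N-m)t/2}\prod_{j=1}^m(s-\varepsilon\zeta_ju),\qquad\text{so that}\qquad|g|^2=s^{2m}+\varepsilon^{2m}u^{2m}.$$

We identify $g$ with its coefficient vector in $\mathbb C^n$. Let $X$ be the sum of $a_0\operatorname{Re}(gg^*)$ and positive semidefinite Gram matrices of $f-a_0s^{2m}$ and $\eta(1-u^{2m})$. Then $X\in L_\eta\cap\mathbb S^n_+$.

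The vector $y=v^{(m-1)}(0)$ is annihilated by all of $\mathcal G$ and by the second summand. The third summand and $\eta I$ are $O(\varepsilon^2)$. The sum of the $\zeta_j$ is nonzero and purely imaginary, so $g^{(m-1)}(0)=-i\alpha\varepsilon+O(\varepsilon^2)$ with $\alpha>0$. Hence $(\Pi_0X)y$ represents the function

$$-a_0\alpha\varepsilon\,s^m\sin\bigl((N-m)t/2\bigr)+O(\varepsilon^2).$$

Since $N>m$, its norm is at least $c\varepsilon$. □

### 5.3 Degenerate minima

For $m\ge2$ the problem has no gap. If the minimizer is unique, however, the bias in (7) is only $O(\gamma^{m/(m-1)})$.

**Theorem 5.5.** *There are negative levels and run lengths, depending only on $f$, such that successive averaged runs from any admissible start reach (4) within the following number of iterations as $\delta\to0$:*

(a) *$O(\delta^{-1+1/m})$, if $f$ has a single zero and $m\ge2$;*

(b) *$O(\delta^{-1+1/(2m)})$, for any number of zeros and any $m\ge1$.*

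*Proof.* (a) Place the zero at $0$. Keep the notation $s,u$, and put $E=v(0)v(0)^T$. Let $0<\varepsilon\le1/2$ and $\theta=\varepsilon^{2m-2}$.

We first construct a comparison matrix near any given $X\in\mathcal G$. Write $X=\sum_{j=1}^nq_jq_j^T$ with $q_j=s^ma_j$. Then $\sum_ja_j^2=f/s^{2m}$ is strictly positive.

The polynomial $x^{2m}-x^2+1$ is positive on $\mathbb R$. Let $\zeta_1,\dots,\zeta_m$ be its roots in the upper half-plane, and put $\psi=\prod_l(s-\varepsilon\zeta_lu)$. Then $\psi=s^m+O(\varepsilon)$, and

$$\begin{aligned}(1-\theta)|\psi|^2&=(1-\theta)\bigl(s^{2m}-\theta s^2u^{2m-2}+\varepsilon^{2m}u^{2m}\bigr)\\&\le s^{2m}-\theta s^2\bigl(s^{2m-2}+\tfrac34u^{2m-2}\bigr)+\varepsilon^{2m}.\end{aligned}$$

The last bracket is bounded away from zero. With $g_j=\psi a_j$, the positive semidefinite matrix $\tilde X=(1-\theta)\sum_j\operatorname{Re}(g_jg_j^*)$ is within $O(\varepsilon)$ of $X$. By (5), there are $c_1,C_1>0$ such that, for $\gamma=c_1\varepsilon^{2m-2}$,

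$$p_{\tilde X}\le f-\gamma(1-K^2)+C_1\varepsilon^{2m}.$$

The difference of the two sides is nonnegative and $O(\varepsilon)$. Adding a positive semidefinite Gram matrix of it to $\tilde X$ gives $X^\circ\succeq O$ with

$$\|X^\circ-X\|=O(\varepsilon),\qquad X^\circ-\gamma E-C_1\varepsilon^{2m}I\in L_{-\gamma}.$$

Thus $\gamma\le\|D\|\le\operatorname{dist}(X^\circ,L_{-\gamma})\le\gamma+O(\varepsilon^{2m})$. It follows that

$$\|D\|-\gamma=O(\varepsilon^{2m}),\qquad\varphi(X^\circ)=O(\varepsilon^{4m-2}),$$

uniformly in $X\in\mathcal G$.

Now suppose that $\operatorname{dist}(\Pi_0X_0,\mathcal G)\le B\varepsilon$ with $B\ge1$. Perform an averaged run of length $\lceil B\varepsilon^{2-2m}\rceil$ at level $-\gamma$. Proposition 3.1 gives $\varphi(\bar X)=O(\varepsilon^{4m-2})$. By (7) and Lemma 5.4(i),

$$e(\bar X)\le C_2\varepsilon^{2m},\qquad\operatorname{dist}(\Pi_0\bar X,\mathcal G)\le C_3\varepsilon, \tag{14}$$

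where $C_2$ and $C_3$ do not depend on $B$.

Choose $B\ge\max(1,2C_3)$ large enough to cover all admissible starts at $\varepsilon=1/2$. Then (14) allows us to take $\varepsilon=2^{-1},2^{-2},\dots$ in turn. We stop when $C_2\varepsilon^{2m}\le\delta$. The lengths grow geometrically, and their sum is $O(\delta^{-1+1/m})$.

(b) Take $\gamma=\varepsilon^{2m}$, and let $X^\circ$ be the point of $\mathcal G$ nearest to $\Pi_0X_0$. Its distance from $L_{-\gamma}$ is $\gamma\sqrt n$. Hence $\|D\|\le\gamma\sqrt n$ and $\varphi(X^\circ)\le n\gamma^2$. A run of length $\lceil B\varepsilon^{1-2m}\rceil$ gives $\varphi(\bar X)=O(\gamma^2)$, and (14) follows again. The same summation proves the claim. □

Part (b) has the exponent that a standard restart argument obtains from Lemma 5.4. The improvement in (a) comes from subtracting constants much larger than $\delta$.

### 5.4 A lower bound for all added constants

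A *feasible scheme* is any sequence of runs at levels $\gamma\ge0$. Each run may have any length and may start from any convex combination of $X_0$ and earlier primal iterates. The output is also such a combination. All choices may be adaptive. This includes the proposal of [9], with or without averaging.

**Theorem 5.6.** *Suppose that $f$ has a single zero, of order $2m<2N$. For every small $\delta>0$, there is an admissible $X_0\succeq O$ from which every feasible scheme needs at least $c\,\delta^{-1+1/(2m)}$ iterations to reach (4).*

*Proof.* Take $X_0$ from Lemma 5.4(ii) with $\eta=A\delta$, and put $Y=\Pi_0X_0$. For small $\delta$, the trace $\Lambda+n\eta$ of $X_0$ is at most $2\Lambda$, so $X_0$ is admissible. If the constant $A$ is large enough, the two parts of Lemma 5.4 give

$$e(X)\le\delta\quad\Longrightarrow\quad\|\Pi_0X-Y\|\ge\delta^{1/(2m)}. \tag{15}$$

Consider a run at level $\gamma\ge0$ from a matrix $\hat X$, and put $W=Y+\gamma I\in L_\gamma$. Then $W\succeq-\eta I$ and $T_\gamma W-W=PW_--QW_-$. Hence $\|T_\gamma W-W\|\le\eta\sqrt n$, and nonexpansiveness gives

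$$\|Z_{k+1}-W\|\le\|Z_k-W\|+\eta\sqrt n.$$

Since $Z_1-W=\Pi_0\hat X-Y$ and $\Pi_0X_k-Y=P(Z_{k+1}-W)$,

$$\|\Pi_0X_k-Y\|\le\|\Pi_0\hat X-Y\|+k\eta\sqrt n.$$

By induction over the runs and convexity of the norm, every matrix $X$ available after $k$ iterations in total satisfies $\|\Pi_0X-Y\|\le kA\delta\sqrt n$. Comparing this with (15) proves the theorem. □

The starting matrix here is an exact solution for $p+(A-1)\delta$. It depends on $\delta$, so there is no conflict with Corollary 4.3, where the start is fixed.

## 6 Concluding remarks

Changing only the constant term and the starting matrix can reduce the cost of an exact SOS representation from $\Omega(1/\delta)$ to $O(\log(1/\delta))$ ADAL iterations. Added constants achieve this under the hypotheses of Theorem 4.2, but they cannot do so uniformly over starting points. Subtracted constants with averaging achieve it from every admissible start when the problem has a gap. Sections 3 and 4 also apply to multivariate trigonometric polynomials in the tensor product basis, whenever their hypotheses hold.

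The results count iterations in exact arithmetic, and they do not claim an advantage over direct spectral factorization in one variable. Corollary 5.2 uses a valid value of $\beta$, and the schedules of Theorem 5.5 depend on $f$. We have not proved that the exponent $1-1/m$ is optimal when negative levels are allowed. It also remains open whether the bounds for a unique minimizer extend to several minimizers, for which we obtain only Theorem 5.5(b).

## Appendix A: Proof of Lemma 5.1

*Proof.* The adjoint of the map $\mathcal V\ni U\mapsto Uv$ is $g\mapsto\frac12P(gv^T+vg^T)$. Let $g=Uv$ with $U\in\mathcal V$, and put $\eta=\|P(gv^T+vg^T)\|$. It suffices to prove $\|g\|\le\sqrt2\,n\eta$. Every nonzero singular value of the map is then at least $1/(2\sqrt2\,n)\ge1/(3n)$.

By the formula for $K$, there is a unitary matrix $\Theta$ with

$$\Theta v(t)=n^{-1/2}\bigl(e^{i(j-N/2)(t-t^*)}\bigr)_{j=0}^N.$$

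Conjugation by $\Theta$ sends $\mathcal V^\perp$ to Toeplitz matrices. With $G=\Theta g$, it sends $gv^T+vg^T$ to the matrix with entries $(G_j+\overline{G_l})/\sqrt n$.

The operator $B\mapsto(B_{j+1,l+1}-B_{jl})_{0\le j,l<N}$ has norm at most $2$ and annihilates Toeplitz matrices. Let $d_j=G_{j+1}-G_j$, and let $\hat d$ be the mean of the $d_j$. Then

$$2N\sum_j|d_j-\hat d|^2\le\sum_{j,l}|d_j+\overline{d_l}|^2\le4n\eta^2.$$

Since $n\le2N$, we get $\sum_j|d_j-\hat d|^2\le4\eta^2$. The Cauchy–Schwarz inequality gives $|G_j-G_0-j\hat d|^2\le4j\eta^2$.

The identity $v(t)^TUv(t)=0$ and its derivative show that $g$ is orthogonal to $v(t^*)$ and $v'(t^*)$. Hence $G$ is orthogonal to every affine function of $j$. Therefore

$$\|g\|^2\le\sum_{j=0}^N|G_j-G_0-j\hat d|^2\le2Nn\eta^2\le2n^2\eta^2.\qquad\square$$
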